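\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[square,comma,sort&compress,numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bS}{\boldsymbol{S}}

\title{A Faster Adaptive High Order Method for Third-Order Critical Points, with a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Third-order criticality rules out many degenerate saddle points at which second-order methods stop. Using derivatives up to order $p\ge3$, the adaptive method of Zhu, Han and Jiang finds an $(\epsilon_1,\epsilon_2,\epsilon_3)$-approximate third-order critical point in $O(\max\{\epsilon_1^{-(p+1)/p},\epsilon_2^{-(p+1)/(p-1)},\epsilon_3^{-4}\})$ iterations. The last exponent does not improve with $p$. For the same critical measures, we propose a deterministic method that replaces $\epsilon_3^{-4}$ by $\epsilon_3^{-2(p+1)/(p-1)}$. It needs no Lipschitz constants, and its subproblems are solved in polynomial time. When third derivatives are measured in the spectral norm, a version of the method has an iteration bound free of the dimension, and we prove that no randomized algorithm has a better dimension-free exponent. In every fixed dimension, a random tilt of the model lowers the term further to $\epsilon_3^{-(p+1)/(p-2)}$.
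\end{abstract}

\section{Introduction}
The problem studied in this paper is
\begin{equation}\label{prob}
f^*:=\inf_{x\in\R^n}f(x),
\end{equation}
with an objective that is nonconvex, bounded below and $p\ge3$ times continuously differentiable. Since global minimization is out of reach, one looks for critical points. Second-order methods \citep{NP} reach points with $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$, but these include {\it degenerate saddle points}, such as the origin for $f(x)=x_1^3+x_1^4+x_2^2$. A {\it third-order critical point} satisfies in addition that $\nabla^3f(x)$ vanishes on the null space of $\nabla^2f(x)$.

For the first two orders, the benefit of high order derivatives is well understood. Birgin et al.\ \citep{BGMST} obtained the evaluation bound $O(\epsilon_1^{-(p+1)/p})$ for first-order points, and Carmon et al.\ \citep{CDHS} showed that it is optimal. Cartis et al.\ \citep{CGT17} reached second-order points with the additional term $O(\epsilon_2^{-(p+1)/(p-1)})$. They identified the sensitivity of the null space of the Hessian as the obstacle to a third-order bound.

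Anandkumar and Ge \citep{AG} measured third-order criticality on a {\it competitive subspace} in place of the null space, and gave an efficient method whose iteration bound scales as $\epsilon_3^{-4}$. Lucchi and Kohler \citep{LK} obtained the same exponent for a related measure with $p=3$. The work closest to ours is that of Zhu, Han and Jiang \citep{ZHJ}. Their adaptive high order method (AHOM) alternates a $p$-th order regularized step with the step of \citep{AG}, estimates all Lipschitz constants, and needs
\begin{equation}\label{old}
O\Big(\max\Big\{\epsilon_1^{-\frac{p+1}{p}},\ \epsilon_2^{-\frac{p+1}{p-1}},\ \epsilon_3^{-4},\ \epsilon_3^{-\frac{3(p+1)}{p}}\Big\}\Big)
\end{equation}
iterations. A different family of measures is based on global minimization of Taylor polynomials over small balls. For {\it strong} third-order minimizers in that sense, Cartis et al.\ \citep{CGT20b} proved the bound $O(\epsilon^{-3(p+1)/p})$. For {\it weak} ones they proved $O(\epsilon^{-(p+1)/(p-2)})$ \citep{CGT20a}. The weak test, however, can accept the origin for $f(x)=-x^2$ (see \citep[Section 2]{CGT20b}), and it gives no control of the measure in \eqref{old}.

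We keep the measures of \citep{ZHJ} and improve \eqref{old} for every $p\ge4$; see Table~\ref{tab}. The term in $\epsilon_3$ is the dominant one when the three tolerances are equal.

\begin{table}[H]
\centering
\caption{Exponent of $1/\epsilon_3$ in the iteration bound.}\label{tab}
\begin{tabular}{lccccc}
\toprule
 & general $p$ & $p=3$ & $p=4$ & $p=5$ & $p\to\infty$\\
\midrule
AHOM \citep{ZHJ} & $4$ & $4$ & $4$ & $4$ & $4$\\
\citep{CGT20b}, different measure & $3(p+1)/p$ & $4$ & $15/4$ & $18/5$ & $3$\\
Theorems \ref{thm:main} and \ref{thm:lower} & $2(p+1)/(p-1)$ & $4$ & $10/3$ & $3$ & $2$\\
Theorem \ref{thm:fixed}, fixed $n$ & $(p+1)/(p-2)$ & $4$ & $5/2$ & $2$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

A third-order step has length about $\epsilon_3$ and gains about $\epsilon_3^4$. AHOM spends one iteration on each such step, whereas we take these steps on the Taylor model. The model need not resolve gradients of size $\epsilon_3^3$, because the third-order measure does not change when a linear function is added to $f$. It suffices to resolve Hessians of size $\epsilon_3^2$, which is possible on a ball of radius $\epsilon_3^{2/(p-1)}$. In fixed dimension, a random tilt removes even this requirement, at the price of a constant $(np)^{O(n)}$. The results are theoretical, and we report no experiments.

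Section~\ref{sec:pre} fixes the notation and the critical measures. Section~\ref{sec:alg} describes the method, and Section~\ref{sec:anl} bounds its number of iterations. Section~\ref{sec:fixed} treats fixed dimension, and Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and for the spectral norm of a matrix or tensor, and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors are $e_1,\dots,e_n$, and $\lambda_n(H)$ is the smallest eigenvalue of a symmetric matrix $H$. For a symmetric tensor of order $q$ we put $\T(v)^q=\T(v,\dots,v)$, so that $\|\T\|=\max_{\|v\|=1}|\T(v)^q|$.

For a third-order tensor $\T$ and a matrix $M$, define $\T\circ M$ by $(\T\circ M)(u,v,w)=\T(Mu,Mv,Mw)$. If $S$ is the orthogonal projector onto a subspace $\bS$, then $Proj_{\bS}\T=\T\circ S$. Throughout, $\|\cdot\|_*$ is either the Frobenius or the spectral norm on third-order tensors. In both cases
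\begin{equation}\label{ideal}
(\T\circ M)\circ M'=\T\circ(MM'),\qquad \|\T\circ M\|_*\le\|M\|^3\|\T\|_* .
\end{equation}
We use a routine DTN that maps a symmetric $\T$ to a unit vector $v$ with
\begin{equation}\label{dtn}
\T(v)^3\ge\|\T\|_*/\alpha .
\end{equation}
In particular $\|\T\|_*\le\alpha\|\T\|$. For the Frobenius norm, Appendix~\ref{app} gives a deterministic routine with $\alpha=3n/2$ and cost $O(n^3)$. For the spectral norm we take an exact maximizer and $\alpha=1$. That choice is not efficient, but it uses no evaluation of $f$.

\subsection{Lipschitz Continuity Assumption}
For $q\in\{3,p\}$ we assume that $\|\nabla^qf(x)-\nabla^qf(y)\|\le L_q\|x-y\|$ for all $x,y$. The constants are unknown to the algorithm. With $T_q(x,s)=\sum_{j=0}^q\frac1{j!}\nabla^jf(x)(s)^j$, Taylor's theorem gives
\begin{equation}\label{taylor}
\|\nabla^jf(x+s)-\nabla_s^jT_q(x,s)\|\le\frac{L_q\|s\|^{q+1-j}}{(q+1-j)!},\qquad 0\le j\le q .
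\end{equation}

\subsection{Approximate Critical Points}
The first two measures are $\chi_{f,1}(x)=\|\nabla f(x)\|$ and $\chi_{f,2}(x)=\max\{0,-\lambda_n(\nabla^2f(x))\}$. Let $\bS_\tau(H)$ be the span of the eigenvectors of $H$ whose eigenvalues are at most $\tau$.

\begin{definition}[\citep{AG,ZHJ}]\label{def:chi}
Let $\beta,\kappa>0$. The competitive subspace $\bS^x$ is the largest of the subspaces $\bS=\bS_\tau(\nabla^2f(x))$ for which $\tau\le\|Proj_{\bS}\nabla^3f(x)\|_*^2/(12\kappa\beta^2)$. The third-order measure is
$$\chi_{f,3}(x)=\|Proj_{\bS^x}\nabla^3f(x)\|_* .$$
A point with $\chi_{f,i}(x)\le\epsilon_i$ for $i=1,2,3$ is an $(\epsilon_1,\epsilon_2,\epsilon_3)$-approximate critical point.
\end{definition}

The Frobenius norm gives the measure of \citep{ZHJ}. The measure is nonincreasing in $\beta$ and $\kappa$, so smaller values give a stronger guarantee. Since $\tau=0$ always qualifies, we have
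\begin{equation}\label{comp}
\bS^x\supseteq\bS_0(\nabla^2f(x)),\qquad
u^\top\nabla^2f(x)u\le\frac{\chi_{f,3}(x)^2}{12\kappa\beta^2}\quad\text{for all unit }u\in\bS^x .
\end{equation}

\section{Model-Based Adaptive High Order Method (MAHOM)}\label{sec:alg}
We first describe two subroutines, which work on a model and do not evaluate $f$ at new points. Given a point $x$ and numbers $r,\mu,\kappa>0$, let
\begin{equation}\label{model}
m(s)=T_p(x,s)+\frac\mu2\|s\|^2,\qquad
t_0=\max\Big\{12\sqrt{\mu/\kappa},\ \frac{4\mu}{\kappa r}\Big\}.
\end{equation}
Thus every $t\ge t_0$ satisfies
\begin{equation}\label{t0}
\mu\le\kappa t^2/144,\qquad \mu/r\le\kappa t/4 .
\end{equation}

\subsection{Computing a Probing Step (CPS)}
The eigenspaces of the model Hessian may be far from those of the true Hessian. The first subroutine therefore damps the directions of large curvature instead of projecting them out.

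\begin{algorithm}[H]
\caption{CPS}
\textbf{Input:} a point $s$ with $H:=\nabla^2m(s)\succeq-\mu I$, and $\T:=\nabla^3m(s)$.

\textbf{For} $t=t_0,2t_0,4t_0,\dots$, as long as $\kappa t\le\|\T\|_F$:
\begin{enumerate}
\item Set $W_t=\big(I+\frac{12}{\kappa t^2}(H+\mu I)\big)^{-1/2}$ and $v=\mathrm{DTN}(\T\circ W_t)$.
\item If $\T(W_tv)^3\ge\kappa t$, \textbf{return} the {\it probe} $(d,t)$, where $d=-tW_tv$.
\end{enumerate}
\textbf{Return} no probe.
\end{algorithm}

\begin{lemma}\label{lem:cps}
A probe $(d,t)$ satisfies $\|d\|\le t$, $d^\top Hd\le\kappa t^4/12$ and $\T(d)^3\le-\kappa t^4$. If there is no probe, then $\|\T\circ W_t\|_*\le\alpha\kappa t$ for all $t=2^jt_0$, $j=0,1,\dots$
\end{lemma}

\begin{proof}
We have $\|W_t\|\le1$ and $W_tHW_t\preceq W_t(H+\mu I)W_t\preceq\frac{\kappa t^2}{12}I$, which gives the first claim. The second follows from \eqref{dtn} for the values of $t$ that were tried. For the others, $\|\T\circ W_t\|_*\le\|\T\|_F<\kappa t$.
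\end{proof}

\subsection{Local Descent on the Model (LDM)}
The main algorithm accepts either of the following two kinds of step.

\begin{definition}\label{def:step}
A vector $s$ is a {\rm descent step} if $\|s\|\le2r$ and $T_p(x,s)\le f(x)-\frac38\mu r^2$. It is a {\rm stationary step} if
\begin{equation}\label{stat}
\|s\|\le r,\quad T_p(x,s)\le f(x)+\mu r^2,\quad\|\nabla m(s)\|\le\mu r,\quad\nabla^2m(s)\succeq-\mu I,
\end{equation}
and the probe $(d,t)$ returned by CPS at $s$, if there is one, satisfies
\begin{equation}\label{fail}
t>r\qquad\text{or}\qquad m(s+d)-m(s)-\nabla m(s)^\top d\ge-2\mu t^2 .
\end{equation}
\end{definition}

Such a step can be found without global minimization of the model. Put
$$\Lambda=\mu+2\sum_{j=2}^p\|\nabla^jf(x)\|_F\,r^{j-2},\qquad h=\frac{\mu}{\Lambda}\min\{r,t_0\}.$$
Since $2^i/i!\le2$ for all $i\ge0$, we have $\|\nabla^2m(s)\|\le\Lambda$ and $\|\nabla^3m(s)\|\le\Lambda/r$ for $\|s\|\le2r$.

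\begin{algorithm}[H]
\caption{LDM}
Set $s=0$. \textbf{While} $T_p(x,s)>f(x)-\frac38\mu r^2$, carry out the first case that applies:
\begin{enumerate}
\item If $\|\nabla m(s)\|>\Lambda h$, replace $s$ by $s-h\nabla m(s)/\|\nabla m(s)\|$.
\item If $\lambda_n(\nabla^2m(s))<-\mu$, replace $s$ by $s+hu$, where $u$ is a corresponding unit eigenvector with $\nabla m(s)^\top u\le0$.
\item If CPS returns $(d,t)$ with $t\le r$ and $m(s+d)\le m(s)-\mu t^2$, replace $s$ by $s+d$.
\item \textbf{Return} $s$ as a stationary step, together with its probe if there is one.
\end{enumerate}
\textbf{Return} $s$ as a descent step.
\end{algorithm}

\begin{prop}\label{prop:ldm}
LDM returns a step of the stated kind after at most $1+\frac98(r/h)^2$ passes.
\end{prop}

\begin{proof}
Suppose that $m(s)\le f(x)$ at the start of a pass, as is true initially. The loop condition gives $\frac\mu2\|s\|^2<\frac38\mu r^2$, so $\|s\|<r$. Every move has length at most $r$ and hence stays in the ball of radius $2r$. In the three cases, $m$ decreases by at least
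$$\frac{\Lambda h^2}2,\qquad\frac{\mu h^2}2-\frac{\Lambda h^3}{6r},\qquad\mu t_0^2,$$
respectively. Each of these is at least $\mu h^2/3$, so $m(s)\le f(x)$ is preserved. At the start of every pass $m(s)>f(x)-\frac38\mu r^2$, which bounds the number of passes.

On leaving the loop, $s$ is a descent step. In case 4, we have $\|\nabla m(s)\|\le\mu\min\{r,t_0\}$, and \eqref{stat} holds. A rejected probe with $t\le r$ has $m(s+d)-m(s)>-\mu t^2$ and $|\nabla m(s)^\top d|\le\mu t^2$, which gives \eqref{fail}.
\end{proof}

\subsection{The MAHOM Algorithm}
As in \citep{ZHJ}, two parameters $\sigma$ and $\kappa$ estimate $L_p$ and $L_3$.

\begin{algorithm}[H]
\caption{MAHOM}
\textbf{Input:} $x_0$; $\epsilon_1,\epsilon_2,\epsilon_3\in(0,1]$; $\sigma_0,\kappa_0>0$; $\zeta>1$; $\beta\ge7\alpha$.

\textbf{For} $k=0,1,2,\dots$
\begin{description}
\item[Step 1: Step calculation.] Let $r_k$ be the largest $r$ with
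\begin{gather}
3\sigma_kr^p\le\epsilon_1,\qquad3\sigma_kr^{p-1}\le\epsilon_2,\label{rule12}\\
144\beta^2\kappa_k\sigma_kr^{p-1}\le\epsilon_3^2,\qquad4\beta\sigma_kr^{p-2}\le\epsilon_3,\label{rule3}
\end{gather}
and let $\mu_k=\sigma_kr_k^{p-1}$. Compute $s_k$ by LDM with the data $(x_k,r_k,\mu_k,\kappa_k)$, and set $z_k=x_k+s_k$. If $\chi_{f,i}(z_k)\le\epsilon_i$ for $i=1,2,3$, with parameters $(\beta,\kappa_k)$, \textbf{return} $z_k$.
\item[Step 2: Acceptance.] Set $w_k=z_k+d$ if $s_k$ came with a probe $(d,t)$, and $w_k=z_k$ otherwise. If $f(w_k)\le f(x_k)-\frac18\mu_kr_k^2$, set $x_{k+1}=w_k$, keep both parameters and skip Step 3.
\item[Step 3: Parameter update.] Set $x_{k+1}=x_k$. If $s_k$ came with a probe and
\begin{equation}\label{ktest}
f(z_k+d)>T_3(z_k,d)+\kappa_kt^4/12,
\end{equation}
set $(\sigma_{k+1},\kappa_{k+1})=(\sigma_k,\zeta\kappa_k)$. Otherwise set $(\sigma_{k+1},\kappa_{k+1})=(\zeta\sigma_k,\kappa_k)$.
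\end{description}
\end{algorithm}

Each iteration evaluates $f$ and its derivatives at no more than two new points. For the Frobenius norm any $\beta\ge11n$ is allowed, whereas \citep{AG,ZHJ} take $\beta$ of order $n^{3/2}$. For the spectral norm one can take $\beta=7$.

\section{Iteration Complexity Analysis of MAHOM}\label{sec:anl}
We divide the iterations that do not terminate into three classes.

\begin{definition}
An iteration is {\rm successful} if Step 2 accepts $w_k$. Otherwise it is a {\rm $\kappa$-iteration} or a {\rm $\sigma$-iteration}, according to the parameter that Step 3 increases.
\end{definition}

The main task is to exclude $\sigma$-iterations when $\sigma_k\ge8L_p$. Consider such a $k$ and drop the index. The next two lemmas hold for any radius $r>0$, with $\mu=\sigma r^{p-1}$. By \eqref{taylor}, the error $E(s)=f(x+s)-T_p(x,s)$ satisfies
\begin{equation}\label{err}
\|\nabla^jE(s)\|\le2L_pr^{p+1-j}\le\tfrac14\mu r^{2-j},\qquad\|s\|\le2r,\quad0\le j\le3 .
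\end{equation}
Note that $f(x+s)=m(s)-\frac\mu2\|s\|^2+E(s)$. For a stationary step $s$, with $z=x+s$, $H=\nabla^2m(s)$ and $\T=\nabla^3m(s)$, it follows that
\begin{gather}
f(z)\le f(x)+\tfrac54\mu r^2,\qquad\|\nabla f(z)\|\le\tfrac94\mu r,\label{tr1}\\
H-\tfrac54\mu I\preceq\nabla^2f(z)\preceq H,\qquad\|\nabla^3f(z)-\T\|\le\frac\mu{4r}.\label{tr2}
\end{gather}
We first show that the absence of a probe certifies criticality for $f$.

\begin{lemma}\label{lem:noprobe}
Suppose that $\sigma\ge8L_p$ and that $s$ is a stationary step without a probe. Then
$$\chi_{f,1}(z)\le3\mu r,\qquad\chi_{f,2}(z)\le3\mu,\qquad
\chi_{f,3}(z)\le\beta\kappa t_0=\max\{12\beta\sqrt{\kappa\mu},\ 4\beta\mu/r\}.$$
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{tr1}, \eqref{tr2} and $H\succeq-\mu I$. Let $t$ be the smallest of $t_0,2t_0,4t_0,\dots$ with $\chi_{f,3}(z)\le\beta\kappa t$, and let $S$ be the projector onto $\bS^z$. For a unit vector $u\in\bS^z$, \eqref{comp} gives $u^\top\nabla^2f(z)u\le\kappa t^2/12$. By \eqref{tr2} and \eqref{t0},
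$$\|W_t^{-1}u\|^2=1+\frac{12}{\kappa t^2}u^\top(H+\mu I)u
\le1+\frac{12}{\kappa t^2}\Big(\frac{\kappa t^2}{12}+\frac94\mu\Big)\le2+\frac{27}{144}<\frac94 .$$
Hence $\|W_t^{-1}S\|\le3/2$. Since $\T\circ S=(\T\circ W_t)\circ(W_t^{-1}S)$, we obtain from \eqref{ideal}, Lemma~\ref{lem:cps}, \eqref{tr2} and \eqref{t0} that
$$\chi_{f,3}(z)\le\|\T\circ S\|_*+\frac{\alpha\mu}{4r}\le\Big(\frac{27}8+\frac1{16}\Big)\alpha\kappa t\le\frac{\beta\kappa t}2 .$$
If $t>t_0$, this contradicts the minimality of $t$. Therefore $t=t_0$.
\end{proof}

In the other cases, the algorithm either makes progress or learns that $\kappa$ is too small.

\begin{lemma}\label{lem:probe}
Suppose that $\sigma\ge8L_p$ and that $s$ is returned as a descent step, or as a stationary step with a probe. Then the iteration is not a $\sigma$-iteration.
\end{lemma}

\begin{proof}
For a descent step, \eqref{err} gives $f(z)\le f(x)-\frac38\mu r^2+\frac14\mu r^2$, so the test in Step 2 is passed.

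Now let $s$ be stationary with probe $(d,t)$. We may assume that \eqref{ktest} fails. Put $D=f(z+d)-f(z)-\nabla f(z)^\top d$. By \eqref{tr2}, Lemma~\ref{lem:cps} and \eqref{t0},
\begin{equation}\label{D}
\begin{aligned}
D&\le\frac12d^\top Hd+\frac16\T(d)^3+\frac{\mu t^3}{24r}+\frac{\kappa t^4}{12}\\
&\le\Big(\frac1{24}-\frac16+\frac1{96}+\frac1{12}\Big)\kappa t^4=-\frac{\kappa t^4}{32}\le-\frac92\mu t^2 .
\end{aligned}
\end{equation}
Suppose that $t\le r$. The segment from $s$ to $s+d$ then lies in the ball of radius $2r$. Using \eqref{fail}, and \eqref{err} with $j=2$, we find
\begin{align*}
D&=\big[m(s+d)-m(s)-\nabla m(s)^\top d\big]-\frac\mu2\|d\|^2+\big[E(s+d)-E(s)-\nabla E(s)^\top d\big]\\
&\ge-\Big(2+\frac12+\frac18\Big)\mu t^2,
\end{align*}
which contradicts \eqref{D}. So $t>r$, and \eqref{tr1} and \eqref{D} give
$$f(z+d)\le f(x)+\tfrac54\mu r^2+\tfrac94\mu rt-\tfrac92\mu t^2\le f(x)-\mu r^2 .$$
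The test in Step 2 is again passed.
\end{proof}

We can now bound both parameters, and with them the number of unsuccessful iterations.

\begin{lemma}\label{lem:par}
For all $k$,
$$\sigma_k\le\sigma_{\max}:=\max\{\sigma_0,8\zeta L_p\},\qquad\kappa_k\le\kappa_{\max}:=\max\{\kappa_0,\zeta L_3/2\}.$$
The number of $\sigma$- and $\kappa$-iterations is at most $U:=\log_\zeta(\sigma_{\max}/\sigma_0)+\log_\zeta(\kappa_{\max}/\kappa_0)$.
\end{lemma}

\begin{proof}
By \eqref{taylor} and $\|d\|\le t$, inequality \eqref{ktest} implies $\kappa_k<L_3/2$. Next let $\sigma_k\ge8L_p$. If $s_k$ is stationary without a probe, the algorithm terminates by Lemma~\ref{lem:noprobe}, \eqref{rule12} and \eqref{rule3}. In every other case Lemma~\ref{lem:probe} applies. Hence $\sigma_k$ is increased only when $\sigma_k<8L_p$. Finally, the parameters never decrease, and each increase is by the factor $\zeta$.
\end{proof}

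The value $\kappa_{\max}$ does not exceed its counterpart $\max\{\kappa_0,\zeta L_3/(2-\xi_1)\}$, $0<\xi_1<1$, in \citep{ZHJ}. Our main result follows.

\begin{theorem}\label{thm:main}
Let $p\ge3$ and $\beta\ge7\alpha$. MAHOM returns an $(\epsilon_1,\epsilon_2,\epsilon_3)$-approximate critical point, with parameters $\beta$ and $\kappa\le\kappa_{\max}$, after at most $8\omega(f(x_0)-f^*)+U+1$ iterations, where
$$\omega=\max\Big\{\sigma_{\max}^{\frac1p}\Big(\frac3{\epsilon_1}\Big)^{\frac{p+1}p},\
\sigma_{\max}^{\frac2{p-1}}\Big(\frac3{\epsilon_2}\Big)^{\frac{p+1}{p-1}},\
\sigma_{\max}^{\frac2{p-1}}\Big(\frac{144\beta^2\kappa_{\max}}{\epsilon_3^2}\Big)^{\frac{p+1}{p-1}},\
\sigma_{\max}^{\frac3{p-2}}\Big(\frac{4\beta}{\epsilon_3}\Big)^{\frac{p+1}{p-2}}\Big\}.$$
In particular, the number of iterations is
$$O\Big(\max\Big\{\epsilon_1^{-\frac{p+1}p},\ \epsilon_2^{-\frac{p+1}{p-1}},\ (\beta/\epsilon_3)^{\frac{2(p+1)}{p-1}}\Big\}\Big),$$
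with a constant that does not depend on $n$.
\end{theorem}

\begin{proof}
One of the four inequalities in \eqref{rule12} and \eqref{rule3} is an equality at $r=r_k$. Solving it for $r_k$ and using Lemma~\ref{lem:par} gives $\mu_kr_k^2=\sigma_kr_k^{p+1}\ge1/\omega$. A successful iteration therefore lowers $f$ by at least $1/(8\omega)$, and the other iterations leave $x_k$ unchanged. So at most $8\omega(f(x_0)-f^*)$ iterations are successful. It remains to add $U$ and the terminating iteration. The last statement holds because $\frac{p+1}{p-2}\le\frac{2(p+1)}{p-1}$ for $p\ge3$.
\end{proof}

To assess the total work, take the Frobenius norm and $\beta=11n$, and fix $p$. Assume, as in \citep{ZHJ}, that the derivatives of all orders $1,\dots,p$ are Lipschitz, so that those of orders $2,\dots,p$ are bounded. By Lemma~\ref{lem:par}, the quantities $r$, $1/r$, $1/\mu$, $1/t_0$ and $\Lambda$ are then polynomially bounded in $n$ and $1/\min_i\epsilon_i$. By Proposition~\ref{prop:ldm} and Theorem~\ref{thm:main}, the whole run is deterministic and takes polynomially many arithmetic operations, root extractions and eigen-decompositions.

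\section{A Faster Rate in Fixed Dimension}\label{sec:fixed}
The exponent in Theorem~\ref{thm:main} comes from the first inequality in \eqref{rule3}. We now remove that inequality. The tool is a quantitative form of Sard's theorem, in the spirit of Yomdin \citep{Yomdin}. We use Milnor's bound \citep[Theorem 2]{Milnor}: the common zero set in $\R^l$ of polynomials of degree at most $D$ has at most $D(2D-1)^{l-1}$ connected components. Put
$$N_0=(6np)^{2n+4},\qquad M=(256n^4N_0)^2,\qquad K=2n^2M .$$
These numbers do not depend on the coefficients of the polynomial below.

\begin{lemma}\label{lem:tilt}
Let $P$ be a polynomial of degree at most $p$ on $\R^n$, and let $b$ be uniform in the ball $\|b\|\le1/8$. With probability at least $1/2$, every $y$ with $\|y\|<1$ and $\nabla P(y)=b$ has an invertible Hessian $\nabla^2P(y)$ and satisfies
$$\big\|\nabla^3P(y)\circ(\nabla^2P(y))^{-1}\big\|_F\le K .$$
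\end{lemma}

\begin{proof}
Invertibility holds almost surely, by Sard's theorem for the map $\nabla P$. For a unit vector $v$, let $X_v$ be the set of $b$ for which there are $y,w\in\R^n$ with
\begin{equation}\label{sys}
\nabla P(y)=b,\quad\nabla^2P(y)w=v,\quad\|y\|<1,\quad\det\nabla^2P(y)\ne0,\quad|\nabla^3P(y)(w)^3|>M .
\end{equation}
This set is open by the inverse function theorem. Fix a line $b=b_0+tv$, and let $Z$ be the set of triples $(t,y,w)$ that satisfy \eqref{sys}. Replace the last three conditions by
$$\xi_1^2(1-\|y\|^2)=1,\qquad\xi_2\det\nabla^2P(y)=1,\qquad\xi_3^2\big([\nabla^3P(y)(w)^3]^2-M^2\big)=1 .$$
This represents $Z$ as the projection of an algebraic set in $\R^{2n+4}$ defined in degree at most $3np$. Hence $Z$ has at most $N_0$ components.

By the inverse function theorem, $Z$ is a one-dimensional manifold on which $t$ is a local coordinate. Thus no component is a circle, $t$ is strictly monotone along each component, and each component is a smooth graph $(t,y(t),w(t))$ over an open interval $J$. Differentiating the two equations in \eqref{sys} gives $y'=w$ and $\nabla^2P(y)w'=-\nabla^3P(y)(w,w,\cdot)$. So $\phi(t)=v^\top y(t)$ satisfies
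$$|\phi|<1,\qquad|\phi''|=|w^\top\nabla^2P(y)w'|=|\nabla^3P(y)(w)^3|>M .$$
As $\phi''$ has constant sign, $[t-\eta,t+\eta]\subset J$ implies
$$M\eta^2\le|\phi(t+\eta)-2\phi(t)+\phi(t-\eta)|\le4 .$$
Hence $|J|\le4/\sqrt M$, and $X_v$ meets every line parallel to $v$ in a set of length at most $4N_0/\sqrt M$.

The ball of radius $1/8$ contains the double cone over its central section, so its volume is at least $1/(4n)$ times the $(n-1)$-volume of that section. By Fubini's theorem, $b\in X_v$ has probability at most $16nN_0/\sqrt M=1/(16n^3)$.

Let $v$ range over the normalized nonzero vectors $\pm e_i\pm e_j\pm e_l$, of which there are at most $8n^3$. With probability at least $1/2$, $b$ lies in none of the sets $X_v$. The tensor $\mathcal A$ in the statement then has $|\mathcal A(v)^3|\le M$ for all these $v$. By Lemma~\ref{lem:polar}, its entries are at most $3M/2$ in absolute value, so $\|\mathcal A\|_F\le K$.
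\end{proof}

The following subroutine replaces LDM. It minimizes a polynomial globally, which requires no new evaluation of $f$.

\begin{algorithm}[H]
\caption{Tilted Model Minimization (TMM)}
\textbf{Repeat:} draw $b$ uniformly from $\|b\|\le1/8$, and let $s$ minimize $m(s)-\mu r\,b^\top s$ over $\|s\|\le2r$. Put $H=\nabla^2m(s)$ and $\T=\nabla^3m(s)$.
\begin{enumerate}
\item If $\|s\|\ge r$, \textbf{return} $s$ as a descent step.
\item Otherwise, if $H$ is invertible and $\|\T\circ H^{-1}\|_F\le K/(\mu^2r)$, \textbf{return} $s$ as a stationary step, together with the output of CPS at $s$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:tmm}
TMM returns a step of the stated kind, after at most two rounds in expectation. If $\sigma\ge8L_p$ and the step is stationary without a probe, then
$$\chi_{f,3}(z)\le\Gamma\mu/r,\qquad\Gamma:=14^3K+4\beta .$$
\end{lemma}

\begin{proof}
Comparison with the origin gives $T_p(x,s)\le f(x)-\frac\mu2\|s\|^2+\frac{\mu r}8\|s\|$. If $\|s\|\ge r$, then $s$ is a descent step. If $\|s\|<r$, then $\nabla m(s)=\mu rb$ and $H\succeq0$, so \eqref{stat} holds. Global minimality gives $m(s+d)-m(s)-\nabla m(s)^\top d\ge0$ for $\|d\|\le r$, so \eqref{fail} holds too. Lemma~\ref{lem:tilt}, applied to $P(y)=m(ry)/(\mu r^2)$ at $y=s/r$, shows that each round returns with probability at least $1/2$.

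For the last claim, Lemma~\ref{lem:noprobe} gives $\chi_{f,3}(z)\le\beta\kappa t_0$. This suffices when $t_0=4\mu/(\kappa r)$. Otherwise $\kappa t_0^2=144\mu$. By \eqref{comp} and \eqref{tr2}, the eigenvalues of $\nabla^2f(z)$ on the invariant subspace $\bS^z$ then lie in $[-\frac94\mu,12\mu]$. Hence the projector $S$ onto $\bS^z$ satisfies $\|HS\|\le12\mu+\frac54\mu\le14\mu$. Since $\T\circ S=(\T\circ H^{-1})\circ(HS)$,
\[
\chi_{f,3}(z)\le(14\mu)^3\frac K{\mu^2r}+\frac{\alpha\mu}{4r}\le\frac{\Gamma\mu}r .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:fixed}
In MAHOM, replace LDM by TMM, and replace \eqref{rule3} by $\Gamma\sigma_kr^{p-2}\le\epsilon_3$. With probability one, the method returns an $(\epsilon_1,\epsilon_2,\epsilon_3)$-approximate critical point, with parameters $\beta$ and $\kappa\le\kappa_{\max}$, after at most
$$8(f(x_0)-f^*)\max\Big\{\sigma_{\max}^{\frac1p}\Big(\frac3{\epsilon_1}\Big)^{\frac{p+1}p},\
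\sigma_{\max}^{\frac2{p-1}}\Big(\frac3{\epsilon_2}\Big)^{\frac{p+1}{p-1}},\
\sigma_{\max}^{\frac3{p-2}}\Big(\frac\Gamma{\epsilon_3}\Big)^{\frac{p+1}{p-2}}\Big\}+U+1$$
iterations.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:noprobe} and \ref{lem:probe} hold for any radius and any step as in Definition~\ref{def:step}. The proof of Lemma~\ref{lem:par} used \eqref{rule3} only to get $\chi_{f,3}(z_k)\le\epsilon_3$ for a stationary step without a probe. That now follows from Lemma~\ref{lem:tmm}, because $\Gamma\mu_k/r_k=\Gamma\sigma_kr_k^{p-2}\le\epsilon_3$. So Lemma~\ref{lem:par} remains valid. The displayed maximum bounds $1/(\sigma_kr_k^{p+1})$, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

In fixed dimension, the exponents for $j=1,2,3$ thus follow the single formula $(p+1)/(p+1-j)$. We do not claim that they are optimal for a given $n$.

\section{A Matching Dimension-Free Lower Bound}\label{sec:lower}
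We finally show that the exponent of $\epsilon_3$ in Theorem~\ref{thm:main} cannot be lowered by any bound that is free of the dimension. Let $\mathcal F_p(\Delta)$ consist of the $C^\infty$ functions, in any dimension, with $f(0)-f^*\le\Delta$ whose derivatives of orders $1,\dots,p$ are all $1$-Lipschitz. An algorithm may be randomized and may query any points. At each of them it receives the value of $f$ and its derivatives of all orders. Its output counts as a query.

We use a chain of hidden terms that are switched on one at a time, following Carmon et al.\ \citep{CDHS}; see \citep{ACDFSS} for chains with negative curvature. Rescaling such a chain produces a single length scale and leads to the exponent $(p+1)/(p-2)$. Our construction has two scales. Every coordinate carries a known function with third derivative of order $\delta$ on an interval of length of order $\delta$. The chain acts on large blocks of coordinates and varies much more slowly.

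Fix a nondecreasing $C^\infty$ function $\Psi$ with $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$. Let $\Phi(a)=6\int_0^a(1-\Psi(\tau/2))\,d\tau$. On $[0,\infty)$ we have $0\le\Phi\le12$; moreover $\Phi'=6$ on $[0,1]$, and $\Phi$ is constant on $[2,\infty)$. Take disjoint blocks $B_1,\dots,B_N\subset\{1,\dots,n\}$ of size $\nu$ and a number $R\ge N$. With $a_j(v)=\sum_{i\in B_j}v_i^2$, $a_0\equiv1$ and $a_{N+1}\equiv0$, define
$$C(v)=\sum_{j=1}^N\Psi(a_{j-1}(v))\,\Phi(a_j(v)),\qquad Q(v)=\big(1-\Psi(\|v\|^2/R^2)\big)\,C(v).$$
For $i\in B_j$ we have
\begin{equation}\label{G}
\partial_iC=2v_iG_j,\qquad G_j:=\Psi(a_{j-1})\Phi'(a_j)+\Psi'(a_j)\Phi(a_{j+1}).
\end{equation}

\begin{lemma}\label{lem:A}
There is $A\ge1$, depending only on $p$, such that everywhere $\|\nabla G_j\|\le A$, $\|\nabla Q\|\le AN$, and $\|\nabla^qQ\|\le A$ for $2\le q\le p+1$.
\end{lemma}

\begin{proof}
Let $\psi$ be smooth on $[0,\infty)$ and constant on $[2,\infty)$. Along a line with a suitable arc length parameter $\tau$, the function $\psi(\|v\|^2)$ equals $\psi(\rho^2+\tau^2)$. Each derivative of this in $\tau$ is bounded uniformly in $\rho$ and $\tau$. Thus $\psi(\|v\|^2)$, and likewise $\psi(a_j(v))$, has derivatives bounded independently of the dimension. By the product rule, the same holds for $G_j$ and for each term of $C$. In particular $|C|$ and $\|\nabla C\|$ are $O(N)$.

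The $j$-th term of $C$ depends only on the coordinates in $B_{j-1}\cup B_j$, where $B_0=\emptyset$. For a unit vector $u$ and $q\ge2$, therefore,
$$|\nabla^qC(v)(u)^q|\le O(1)\sum_j\|u_{B_{j-1}\cup B_j}\|^q=O(1).$$
The factor $1-\Psi(\|v\|^2/R^2)$ lies in $[0,1]$, and its derivatives of orders $1,\dots,p+1$ are $O(1/R)=O(1/N)$. The product rule completes the proof.
\end{proof}

For $0<\delta\le1/4$, define $g:\R\to\R$ by $g(0)=g'(0)=0$ and $g''(y)=1+\delta^{-2}\sin^2(\delta(y+2))$. Then $g'''(y)=\delta^{-1}\sin(2\delta(y+2))$, and
\begin{gather}
g\ge0,\qquad|g'(y)|\ge|y|,\qquad|g'''|\le g'',\qquad|g^{(q)}|\le2^q\delta^{q-4}\ \ (q\ge2),\label{g1}\\
g''(y)\le10\quad\text{and}\quad g'''(y)\ge1\qquad\text{for }|y|\le1 .\label{g2}
\end{gather}
Here we used $2|a|\le1+a^2$, and $\sin\tau\ge2\tau/\pi$ on $[0,\pi/2]$. Given $\delta$ and $N\ge1$, set
$$c_0=\frac1{2^{p+1}+A},\quad\nu=\Big\lceil400A^4\delta^{-\frac{2(p-3)}{p-1}}\Big\rceil,\quad R=2AN+\frac4{c_0\delta^3},\quad n=N\nu+\lceil8N^2\nu R^2\rceil,$$
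and define
\begin{equation}\label{hard}
F(y)=\sum_{i=1}^ng(y_i)-\nu\,Q(y/\sqrt\nu),\qquad f(x)=c_0\delta^4F(x/\delta).
\end{equation}
From now on, $y=x/\delta$ and $v=y/\sqrt\nu$.

\begin{lemma}\label{lem:class}
The function $f$ belongs to $\mathcal F_p(12c_0\delta^4\nu N)$.
\end{lemma}

\begin{proof}
We have $F(0)=0$ and $F\ge-12\nu N$. For $2\le q\le p+1$, the $q$-th derivative of $\sum_ig(y_i)$ is diagonal, so its spectral norm is its largest entry in absolute value. By \eqref{g1} and Lemma~\ref{lem:A},
$$\|\nabla^qf\|\le c_0\big(2^q+A\delta^{4-q}\nu^{1-q/2}\big).$$
It remains to check that $\delta^{4-q}\nu^{1-q/2}\le1$. This is clear for $q\le4$. For $4<q\le p+1$ it follows from the choice of $\nu$, since $\frac{q-4}{q-2}\le\frac{p-3}{p-1}$.
\end{proof}

Next we show that there is no approximate critical point before the end of the chain.

\begin{lemma}\label{lem:bad}
If $\|v\|\ge R/2$, then $\chi_{f,1}(x)\ge2$. If $\|v\|<R/2$ and $a_N(v)<1$, then $\chi_{f,2}(x)\ge c_0\delta^2$ and $\chi_{f,3}(x)\ge c_0\delta/2$, for both tensor norms and all $\beta,\kappa>0$.
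\end{lemma}

\begin{proof}
In the first case, \eqref{g1} and Lemma~\ref{lem:A} give $\|\nabla F(y)\|\ge\sqrt\nu(\|v\|-AN)\ge2/(c_0\delta^3)$.

In the second case $Q=C$ near $v$. Let $j\ge1$ be the first index with $a_j(v)<1$. Then $a_{j-1}(v)\ge1$, so $G_j(v)\ge6$, and some $i\in B_j$ has $|y_i|<1$. Put $H=\nabla^2F(y)$ and $\theta=2A/\sqrt\nu\le1/(10A)$. Differentiating \eqref{G} and using \eqref{g2}, we get
$$He_i=\lambda e_i+\rho,\qquad\lambda=g''(y_i)-2G_j(v)\le-2,\qquad\|\rho\|=2|v_i|\,\|\nabla G_j(v)\|\le\theta .$$
Write $e_i=u+w$ with $u\in\bS_{-1}(H)$ and $w\perp\bS_{-1}(H)$. Since $\bS_{-1}(H)$ is invariant under $H$,
$$\|w\|^2\le w^\top(H-\lambda I)w=w^\top(H-\lambda I)e_i=w^\top\rho\le\theta\|w\| .$$
Thus $\|w\|\le\theta$ and $w^\top Hw\le\theta^2$. Using $|g'''|\le g''$, we deduce that
$$\sum_l|g'''(y_l)|\,|w_l|^3\le\theta\sum_lg''(y_l)w_l^2=\theta\big(w^\top Hw+w^\top\nabla^2Q(v)w\big)\le(1+A)\theta^3 .$$
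Now $u_i\ge1-\theta$, $u_l=-w_l$ for $l\ne i$, and $\|u\|\le1$. Therefore
$$\nabla^3F(y)(u)^3\ge(1-\theta)^3-(1+A)\theta^3-A/\sqrt\nu\ge0.729-0.002-0.05>\tfrac12 .$$
In particular $u\ne0$, so $\lambda_n(H)\le-1$. Finally, $\nabla^2f(x)=c_0\delta^2H$ and $\nabla^3f(x)=c_0\delta\nabla^3F(y)$, and $u\in\bS^x$ by \eqref{comp}. Both bounds follow.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $p\ge3$ there is $c_p>0$ with the following property. Let $\Delta>0$ and $0<\epsilon\le c_p$, and suppose that
$$N:=\Big\lfloor c_p\,\Delta\,\epsilon^{-\frac{2(p+1)}{p-1}}\Big\rfloor\ge1 .$$
There is a random $f\in\mathcal F_p(\Delta)$, in dimension polynomial in $N$ and $1/\epsilon$, such that for every algorithm, with probability at least $3/4$, each of the first $N$ queries $x$ satisfies
$$\chi_{f,1}(x)>1,\qquad\text{or both}\quad\chi_{f,2}(x)>\epsilon^2\ \text{ and }\ \chi_{f,3}(x)>\epsilon .$$
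This holds for both tensor norms and all $\beta,\kappa>0$.
\end{theorem}

\begin{proof}
Take $\delta=3\epsilon/c_0$ in \eqref{hard}, and choose the disjoint blocks uniformly at random. We have $\delta^4\nu\le401A^4\delta^{2(p+1)/(p-1)}$. For small enough $c_p$, therefore, $\delta\le1/4$ and $f\in\mathcal F_p(\Delta)$ by Lemma~\ref{lem:class}.

Let $f_j$ be obtained from $f$ by keeping only the first $j$ terms of $C$. It depends only on $B_1,\dots,B_j$. The functions $f$ and $f_j$ agree in a neighborhood of $x$ whenever
\begin{equation}\label{hide}
\|v\|>R\qquad\text{or}\qquad\sum_{l=j}^Na_l(v)<\tfrac12 .
\end{equation}
Fix the random seed of the algorithm. Consider the auxiliary run in which the $j$-th query $x^{(j)}$ is answered with $f_j$. Then $x^{(j)}$, and the corresponding $v^{(j)}$, depend only on $B_1,\dots,B_{j-1}$. Given these blocks, each remaining coordinate lies in $B_j\cup\dots\cup B_N$ with probability at most $N\nu/(n-N\nu)\le1/(8NR^2)$. If $\|v^{(j)}\|\le R$, the sum in \eqref{hide} thus has conditional expectation at most $1/(8N)$. By Markov's inequality, \eqref{hide} fails at $x^{(j)}$ with probability at most $1/(4N)$.

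With probability at least $3/4$, \eqref{hide} holds at $x^{(j)}$ for every $j\le N$. On this event, induction on $j$ shows that the first $N$ queries of the true run are those of the auxiliary run. Each of them has $\|v\|>R$ or $a_N(v)<1/2$. Lemma~\ref{lem:bad} gives the conclusion, because $c_0\delta^2>\epsilon^2$ and $c_0\delta/2>\epsilon$.
\end{proof}

Taking $\epsilon=\epsilon_3$, we see that order $\Delta\epsilon_3^{-2(p+1)/(p-1)}$ queries are needed even when $\epsilon_1=\epsilon_2=1$. For the spectral norm and $\beta=7$, this matches Theorem~\ref{thm:main} up to a factor that depends only on $p$ (take $\sigma_0=8$, $\kappa_0=1$ and $\zeta=2$). For the Frobenius norm the lower bound is also valid, but the upper bound contains a power of $\beta=11n$, which we do not claim to be optimal.

The other two terms of Theorem~\ref{thm:main} are necessary as well. For $\epsilon_2$, take $\epsilon=\sqrt{\epsilon_2}$ above. For $\epsilon_1$, Carmon et al.\ \citep[Theorem 2]{CDHS} showed that every randomized algorithm needs order $\Delta L_p^{1/p}\epsilon_1^{-(p+1)/p}$ queries on some function with $L_p$-Lipschitz $p$-th derivative and $f(0)-f^*\le\Delta$.

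\appendix
\section{A Deterministic Algorithm for the Tensor Norm}\label{app}
The routine rests on the classical polarization identity, which He, Li and Zhang \citep{HLZ} used in a similar way for polynomial optimization.

\begin{lemma}\label{lem:polar}
Let $\T$ be a symmetric third-order tensor and let $u_1,u_2,u_3$ be unit vectors. Some nonzero $y=\pm u_1\pm u_2\pm u_3$ satisfies $\T(y/\|y\|)^3\ge\frac23|\T(u_1,u_2,u_3)|$.
\end{lemma}

\begin{proof}
Let $y=\xi_1u_1+\xi_2u_2+\xi_3u_3$ with independent uniform signs $\xi_i$. Expanding gives $\mathbb E[\xi_1\xi_2\xi_3\T(y)^3]=6\T(u_1,u_2,u_3)$, while $\mathbb E\|y\|^3\le3\,\mathbb E\|y\|^2=9$. So some nonzero $y$ has $|\T(y/\|y\|)^3|\ge\frac23|\T(u_1,u_2,u_3)|$. Replace $y$ by $-y$ if necessary.
\end{proof}

\begin{algorithm}[H]
\caption{DTN for the Frobenius norm}
If $\T=0$, \textbf{return} $e_1$. Otherwise choose $(i,j)$ to maximize $\|\T(e_i,e_j,\cdot)\|$, and let $u$ be the vector $\T(e_i,e_j,\cdot)$ scaled to unit length. Among the normalized nonzero vectors $\pm e_i\pm e_j\pm u$, \textbf{return} one that maximizes $\T(v)^3$.
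\end{algorithm}

The squared norms of the $n^2$ vectors $\T(e_i,e_j,\cdot)$ add up to $\|\T\|_F^2$, so $\T(e_i,e_j,u)\ge\|\T\|_F/n$. By Lemma~\ref{lem:polar}, the output satisfies \eqref{dtn} with $\alpha=3n/2$. The cost is $O(n^3)$.

\end{document}
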